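# A Sharp Threshold for Hidden Symmetries of Quantized Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic shallow ReLU network is determined by its function up to permutation and rescaling of neurons. The weights of a stored network, however, come from a finite set, about which genericity says little. We ask how wide a network with integer weights in $[-q,q]$ can be before hidden symmetries become the rule. For $m$ inputs and $k$ outputs we find a sharp threshold at the solution of $n=\frac{mk}{2}\log_2(\pi e\nu n/2)$, where $\nu$ is the variance of the product of an input weight and an output weight. This holds whenever $mkq\to\infty$. We also count the hidden symmetries past the threshold and obtain limit laws in the critical window.

## 1. Introduction

Let $\Omega_{(m,n,k)}$ be the space of parameters $\theta=(M,A,b,c)$ of a ReLU network with $m$ inputs, $n$ hidden neurons and $k$ outputs. Writing $v_i\in\mathbb R^k$ for the columns of $M$ and $a_i\in\mathbb R^m$ for the rows of $A$, the realized function is
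$$\rho(\theta)(x)=\sum_{i=1}^n v_i\,\sigma(\langle a_i,x\rangle+b_i)+c,\qquad \sigma(t)=\max\{0,t\}.$$
The group $H_n$ of permutations and positive rescalings of the neurons preserves $\rho$. Further points of the fibre $\rho^{-1}(\theta):=\rho^{-1}(\rho(\theta))$ are called hidden symmetries [8]. Ramakrishnan [15] classifies them and deduces that $\rho^{-1}(\theta)\simeq H_n$ on a dense Zariski open set. Earlier descriptions of shallow fibres are in [4, 14, 17], and recent results for generic parameters or open sets of parameters are in [3, 7, 9]. These results do not say what typically happens for quantized weights. The sufficient condition of [15] requires $3^n-1$ signed sums to be nonzero for each output. By pigeonhole, no network with integer weights in $[-q,q]$ meets it once $2^n>(2nq^2+1)^m$. Moreover, the hidden symmetry exhibited in the introduction of [15] has all its weights in $\{0,\pm1\}$. We therefore ask: *among networks with integer weights of bounded size, are hidden symmetries still exceptional?*

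Fix an integer $q\ge1$ and put $Q=2q+1$. We choose the $v_i$ and $a_i$ independently and uniformly among the nonzero vectors with entries in $\{-q,\dots,q\}$. The biases are arbitrary, provided the $n$ hyperplanes $\langle a_i,x\rangle+b_i=0$ are distinct. This holds almost surely if $b$ is drawn independently from a density; for integer biases see Remark 1. Thus no neuron is dead, constant or duplicated. Put
$$d=mk,\qquad \nu_j=\frac{q(q+1)}{3(1-Q^{-j})},\qquad \nu=\nu_m\nu_k,\qquad \Delta(n)=n-\frac d2\log_2\Big(\frac{\pi e}{2}\nu n\Big),$$
and let $n_*$ be the largest real zero of $\Delta$. Our main result is the following.

**Theorem 1.** *Let $m,k,q,n$ vary in any way such that $mkq\to\infty$, and put $w=\sqrt d+d/\log(dq)$. The following hold with probability tending to $1$.*

1. *If $(n_*-n)/w\to\infty$, then $\rho^{-1}(\theta)\simeq H_n$.*
2. *If $(n-n_*)/w\to\infty$, then $\rho^{-1}(\theta)$ is a disjoint union of $2^{(1+o(1))(n-n_*)}$ copies of $H_n$.*
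3. *If $n\sim n_*$, then every hidden symmetry reverses the orientation of $(\frac12+o(1))n$ neurons.*

For ternary weights and $m,k\to\infty$, for instance, the threshold is
$$\frac{mk}{2}\Big(\log_2 mk+\log_2\log_2 mk+\log_2\frac{\pi e}{9}+o(1)\Big).$$
Recovering the orientations of neurons is a separate step in model extraction [2, 12]. In our model, Theorem 1 gives the width at which the function ceases to determine them.

Our method begins with the known fact that hidden symmetries correspond to sets $S$ with $\sum_{i\in S}v_ia_i^T=0$ [4, 17]. This resembles the coin weighing problem of Erdős and Rényi [6], and our existence argument (Proposition 3) adapts their counting idea. For weighing designs with independent Bernoulli entries, the leading term of the threshold was determined by El Alaoui et al. [5] and Scarlett and Cevher [16]. Theorem 1 goes past the leading term, is uniform in the alphabet, and concerns rank one matrices, whose $mk$ entries are built from only $m+k$ random numbers. This dependence is the main difficulty, and for other weight distributions it changes even the leading term (Remark 2). We handle it by bounding the characteristic function of $va^T$ by a product of $m$ functions on a $k$-dimensional torus, whose level sets we estimate in the spirit of Halász [10].

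We also describe the transition itself in two regimes. Let $Z$ be the number of $H_n$-orbits in $\rho^{-1}(\theta)$.

**Theorem 2.**

1. *Fix $m,k$, let $q\to\infty$, and suppose $2^n(\pi\nu n/2)^{-d/2}\to\Lambda\in(0,\infty)$. Then $Z-1$ converges in law to a Poisson variable with random mean $\Lambda e^{-\chi^2_d/2}$, where $\chi_d^2$ is chi-squared with $d$ degrees of freedom. In particular*
$$\mathbb P\big(\rho^{-1}(\theta)\simeq H_n\big)\to\sum_{r\ge0}\frac{(-\Lambda)^r}{r!\,(r+1)^{d/2}}.$$
2. *Suppose $d\to\infty$, $\log q/\sqrt d\to\infty$ and $(n-n_*)(\log 2)/\sqrt{d/2}\to x\in\mathbb R$. Then $\mathbb P(\rho^{-1}(\theta)\simeq H_n)\to\mathbb P(N(0,1)>x)$.*

Part (1) is a matrix analogue of the critical window for integer partitioning found by Borgs, Chayes and Pittel [1]. Part (2) shows that the term $\sqrt d$ in $w$ is necessary. We do not determine whether the other term is.

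To see the scale of these results, take two inputs and one output, as in the example of [15]. The limit in part (1) is then $(1-e^{-\Lambda})/\Lambda$. For three inputs, one output and 8-bit weights ($q=127$), the formula gives $n_*\approx49$.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $R_i=v_ia_i^T$ and $Y_S=\sum_{i\in S}R_i$ for $S\subseteq[n]$. Matrices carry the Frobenius inner product and norm. Each $R_i$ has a symmetric law, and its entries are uncorrelated with variance $\nu$. Note that $\nu\ge4/9$ and $\nu\asymp q^4$. We set
$$\chi=\frac{\|Y_{[n]}\|^2}{n\nu},\qquad \ell=\tfrac12\log_2(d\nu),\qquad \nu_\infty=\frac{Q^2-1}{12}.$$
Limits are taken as $dq\to\infty$, and estimates are asserted for $dq$ large. Then $\ell\to\infty$, $n_*\sim d\ell$ and $w\asymp\sqrt d+d^2/n_*=o(n_*)$. Differentiating $\Delta$ gives
$$\Delta(n)=(1+o(1))(n-n_*)\quad\text{uniformly for } n\ge n_*/2.\tag{1}$$

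The letters $C,\kappa$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Integrals over powers of $\mathbb T=\mathbb R/2\pi\mathbb Z$ use Haar probability measure, and $\|t\|_{\mathbb T}$ is the distance from $t$ to $2\pi\mathbb Z$. The binary entropy in bits is $\operatorname{Ent}$.

### 2.2. Preliminaries from probability theory

A uniform element $\alpha$ of $\{-q,\dots,q\}$ has variance $\nu_\infty$ and characteristic function
$$\varphi(t)=\frac{\sin(Qt/2)}{Q\sin(t/2)}=\prod_{j\ge1,\ Q\nmid j}\Big(1-\frac{Q^2t^2}{4\pi^2j^2}\Big).$$
The coefficients $Q^2/(4\pi^2j^2)$ in the product sum to $\nu_\infty/2$. Hence
$$|\varphi(t)|\le\begin{cases}e^{-\nu_\infty t^2/2},&|t|\le 2\pi/Q,\\ \pi/(Q|t|)\le\frac12,&2\pi/Q\le|t|\le\pi,\end{cases}\qquad\quad \mathbb Ee^{t\alpha}\le e^{\nu_\infty t^2/2}\quad(t\in\mathbb R).\tag{2}$$
Two consequences of the first bound will be used. For each $\gamma>0$ there is $K=K(\gamma)$ such that
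$$|\varphi(t)|^m\le\gamma\quad\text{whenever } \|t\|_{\mathbb T}\ge K/(Q\sqrt m).\tag{3}$$
Indeed, the two cases of (2) give at most $e^{-K^2/27}$ and $\min\{\frac12,\pi\sqrt m/K\}^m$. Also, by integration,
$$\epsilon:=\int_{\mathbb T}|\varphi|^m\le\frac{C\log Q}{Q\sqrt m}.\tag{4}$$

The last bound in (2) gives $\mathbb E\alpha^4\le3\nu_\infty^2$. Removing the zero vector divides moments by $1-Q^{-k}$, so for $v$ distributed as $v_1$,
$$\mathbb E\langle x,v\rangle^2=\nu_k|x|^2,\qquad \mathbb E\langle x,v\rangle^4\le3\nu_k^2|x|^4.\tag{5}$$

We also use the following standard results.

* **Odlyzko's bound** [13]. A subspace of dimension $r$ contains at most $Q^r$ points with entries in $\{-q,\dots,q\}$, since it projects injectively onto some $r$ coordinates. So $v$ lies in a given $r$-dimensional subspace with probability at most $Q^{r-k}$.
* **Berry–Esseen.** If $X$ is a sum of independent centred variables bounded by $B$, then an interval of length at most $2B$ contains $X$ with probability at most $CB/\sqrt{\operatorname{Var}X}$.
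* **Covariance estimation** [18, Thm. 4.6.1]. For $t\ge d$ independent centred isotropic vectors $z_i\in\mathbb R^k$ of bounded subgaussian norm, $\|\frac1t\sum z_iz_i^T-I\|_{\rm op}\le C\sqrt{d/t}$ with probability at least $1-2e^{-d}$. By (2) this applies to $z_i=v_i/\sqrt{\nu_k}$.
* **Hall's theorem** [11, Thm. 1]. Let $X_i$ be i.i.d., and let $F=F_n$ be a symmetric kernel with $\mathbb EF(x,X_1)=0$ for all $x$. Put $G(x,y)=\mathbb E[F(x,X_1)F(y,X_1)]$. If $(\mathbb EG^2+n^{-1}\mathbb EF^4)/(\mathbb EF^2)^2\to0$, the kernels being evaluated at $(X_1,X_2)$, then $\sum_{i<j\le n}F(X_i,X_j)$ is asymptotically normal with mean $0$ and variance $\frac12n^2\mathbb EF^2$.

## 3. Flips of a Parameter

**Definition 1.** A *flip* is a set $S\subseteq[n]$, possibly empty, with $Y_S=0$. For any $S$, let $\theta^S$ be obtained from $\theta$ by negating $(a_i,b_i)$ for $i\in S$ and adding $\sum_{i\in S}b_iv_i$ to $c$.

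The next lemma is essentially in [4, 15, 17]; we include its short proof.

**Lemma 1.** *The fibre $\rho^{-1}(\theta)$ is the disjoint union of the orbits $H_n\cdot\theta^S\simeq H_n$ over all flips $S$. Thus $Z$ is the number of flips, and $\rho^{-1}(\theta)\simeq H_n$ if and only if $Z=1$.*

*Proof.* From $\sigma(-t)=\sigma(t)-t$ we get $\rho(\theta^S)(x)=\rho(\theta)(x)-Y_Sx$. The Jacobian of $\rho(\theta)$ jumps by $R_i\neq0$ across a generic point of the $i$-th hyperplane. Any parameter in the fibre therefore has exactly one neuron on each of the $n$ hyperplanes. After acting by $H_n$ its rows are $\pm(a_i,b_i)$, and comparing jumps shows that its output weights are the $v_i$. So it equals $\theta^S$ for a flip $S$.

Since $a_i,v_i\ne0$ and the hyperplanes are distinct, the orbits are disjoint and each orbit map is a proper embedding. The fibre thus has $Z\cdot n!$ components, while $H_n$ has $n!$. ∎

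**Remark 1.** If the $b_i$ are also independent and uniform in $\{-q,\dots,q\}$, then some two hyperplanes coincide with probability at most $n^2Q^{-m}$. Both theorems hold unchanged when this tends to $0$, as it does for $k\le m$ and $n=O(n_*)$.

**Lemma 2.** *Let $n\ge n_*/2$. Then $\mathbb E\chi=d$ and $\operatorname{Var}\chi\le Cd$. If $d\to\infty$, then $(\chi-d)/\sqrt{2d}$ converges in law to $N(0,1)$.*

*Proof.* With $F(R,R')=\langle R,R'\rangle/\nu$ we have
$$\chi=\frac1n\sum_iF(R_i,R_i)+\frac2n\sum_{i<j}F(R_i,R_j).$$
As $0\le F(R_i,R_i)\le9d$, the first term has mean $d$ and variance $O(d^2/n)=o(d)$. The summands of the second are centred and uncorrelated, with $\mathbb EF^2=d$. Hall's theorem applies because $G=F$, and because $\mathbb EF^4\le Cd^2$ by (5) and $\langle R,R'\rangle=\langle v,v'\rangle\langle a,a'\rangle$. ∎

For the next two results, replace $R_i$ by $\xi_iR_i$ with independent uniform signs $\xi_i$. This does not change the law. Given the $R_i$, partition $\{\pm1\}^n$ into *classes* according to the value of $\sum\xi_iR_i$. Then $Z$ is the size of the class containing $\xi$.

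**Proposition 3.** *For $\beta\ge d/2$ and $N>0$,*
$$\mathbb P(Z\le N,\ \chi\le\beta)\le N\,2^{-\Delta(n)}\exp\Big(\frac{\beta-d}{2}+\frac{3d}{\sqrt n}\Big).$$

*Proof.* Given the $R_i$, all signed sums lie in one coset of $2\mathbb Z^d$. Cubes of side $2$ centred at those with $\chi\le\beta$ do not overlap, and they lie in the ball of radius $\sqrt{n\nu\beta}+\sqrt d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So the number of classes with $\chi\le\beta$ is at most
$$\Big(\frac{\pi e\nu n}{2}\Big)^{d/2}\Big(\frac\beta d\Big)^{d/2}\Big(1+\sqrt{\frac{d}{n\nu\beta}}\Big)^d\le2^{n-\Delta(n)}\exp\Big(\frac{\beta-d}2+\frac{3d}{\sqrt n}\Big).$$
A class of size at most $N$ contains $\xi$ with probability at most $N2^{-n}$. ∎

**Lemma 4.** *Let $n'\le n$, and let $Z'$ count the flips contained in $[n']$. Then $\mathbb P(Z>K2^{n-n'}Z')\le1/K$ for all $K>0$.*

*Proof.* Given its class, $\xi$ is uniform in it. Split the class into at most $2^{n-n'}$ parts according to the last $n-n'$ signs. The part containing $\xi$ has size $Z'$. The parts smaller than $Z/(K2^{n-n'})$ have at most $Z/K$ elements in total. ∎

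## 4. Structure of the Characteristic Function

In order to rule out flips we must bound $p_s=\mathbb P(Y_{[s]}=0)$. We do so under three conventions.

* We assume $n\sim n_*\sim d\ell$.
* We assume $k\le m$. This is no loss, since transposing the $R_i$ preserves the flips. In particular $mq\to\infty$.
* We allow $a_i=0$, so that the entries of $A$ are independent, and accordingly take $\nu=\nu_\infty\nu_k$. We keep $v_i\ne0$, and $Z$ still counts flips.

To justify the last convention, note that $n\le C(\log Q^m)^3$, and so
$$n^sQ^{-m}\to0\quad\text{for each fixed } s.\tag{6}$$
Hence probabilities and $\Delta(n)$ change by $o(1)$. The new value of $\nu$ can only increase $\chi$.

For $X\in\mathbb T^{k\times m}$ with columns $x_1,\dots,x_m$, and for $x\in\mathbb T^k$, define
$$\Phi(X)=\mathbb Ee^{i\langle X,R_1\rangle}=\mathbb E\prod_{l=1}^m\varphi(\langle x_l,v\rangle),\qquad \psi(x)=\mathbb E|\varphi(\langle x,v\rangle)|^m.$$
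Hölder's inequality and Fourier inversion give
$$|\Phi(X)|\le\prod_{l=1}^m\psi(x_l)^{1/m},\qquad p_s\le\int|\Phi|^s\le\Big(\int_{\mathbb T^k}\psi^{s/m}\Big)^m.\tag{7}$$
Let $\mu(\lambda)$ be the measure of $\{\psi>\lambda\}$. Since $d\nu\le(mQ^2)^2$, estimate (4) yields
$$\epsilon\le2^{-(1/2-o(1))\ell},\qquad\text{and}\quad \epsilon\le2^{-(1-o(1))\ell}\ \text{ if $k$ and $q$ are bounded}.\tag{8}$$

We first prove a rough bound for $\mu$ valid at every level, then a precise one for levels above $1/Q$.

**Lemma 5.** *Let $j\ge1$ be an integer, $\lambda>Q^{-j}$, and $r=\max\{1,k-j+1\}$. Then $r\ge k/j$ and*
$$\mu(\lambda)\le\Big(\frac{\epsilon}{\lambda-Q^{-j}}\Big)^r.$$

*Proof.* The inequality $r\ge k/j$ is clear for $k<j$, and otherwise reads $(j-1)(k-j)\ge0$. Put
$$g(x)=\mathbb E\Big[\mathbf 1\{v_1,\dots,v_r\text{ linearly independent}\}\prod_{i=1}^r|\varphi(\langle x,v_i\rangle)|^m\Big].$$
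Linearly independent integer vectors define a surjective homomorphism $\mathbb T^k\to\mathbb T^r$, which preserves Haar measure. So $\int g\le\epsilon^r$.

A subspace of dimension less than $r$ contains $v$ with probability at most $Q^{-j}$. This is Odlyzko's bound, or, when $r=1$, the fact that $v\neq0$. Revealing the $v_i$ one at a time, we get $g(x)\ge(\lambda-Q^{-j})^r$ wherever $\psi(x)>\lambda$. ∎

**Lemma 6.** *For $\gamma\in(0,1)$ there are $L\in\mathbb N$ and $C_\gamma$, depending only on $\gamma$, such that every $x$ with $\psi(x)>1/Q+\gamma$ has the form*
$$x=\frac{2\pi}{L}z+\zeta,\qquad z\in\mathbb Z^k,\quad m\nu|\zeta|^2\le C_\gamma.$$
*Consequently $\mu(1/Q+\gamma)\le(C_\gamma2^{-\ell})^k$.*

*Proof.* Constants here depend on $\gamma$. Let $\delta=K/(Q\sqrt m)$, with $K=K(\gamma/2)$ as in (3). Then
$$\mathbb P(\|\langle x,v\rangle\|_{\mathbb T}\le\delta)>1/Q+\gamma/2.$$
The same holds for $\tilde v$ uniform on all of $\{-q,\dots,q\}^k$, since the zero vector belongs to the event.

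Fix a coordinate $l$ and condition on the others. We find an arc of length $2\delta$ containing $x_l\tilde v_l$ for more than $1+\gamma Q/2$ values of $\tilde v_l$. Two of these values differ by some $g$ with $1\le g<2/\gamma$, so $\|gx_l\|_{\mathbb T}\le2\delta$. With $L=\lceil2/\gamma\rceil!$ this gives $x=2\pi z/L+\zeta$, where $|\zeta_l|\le2\delta$ for all $l$.

It remains to improve the bound on $\zeta$. The variable $U=\langle\zeta,\tilde v\rangle$ is within $\delta$ of $\frac{2\pi}L\mathbb Z$ with probability greater than $\gamma/2$. Since $k\le m$, we have $\mathbb EU^2\le4k\nu_\infty\delta^2\le K^2$. By Chebyshev's inequality, boundedly many of these intervals of length $2\delta$ together carry probability at least $\gamma/4$. So one of them, $I$, has $\mathbb P(U\in I)\ge\kappa$.

If $\zeta_l\neq0$, conditioning on the other coordinates gives
$$\kappa\le\frac{2\delta/|\zeta_l|+1}{Q}\le\frac{4\delta}{Q|\zeta_l|}.$$
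Thus every summand of $U$ is bounded by $C\delta$. Berry–Esseen now gives $\nu_\infty|\zeta|^2=\operatorname{Var}U\le C\delta^2$, that is, $m\nu|\zeta|^2\le C$.

The level set is therefore covered by $L^k$ balls, each of measure at most $(C/(km\nu))^{k/2}=(\sqrt C\,2^{-\ell})^k$. ∎

**Lemma 7.** *Let $\mathcal B=\{x:m\nu|x|^2\le\frac1{10}\}\subset\mathbb T^k$. On $\mathcal B$ we have $\psi(x)\le e^{-y/2+y^2}$, where $y=m\nu|x|^2$. Outside $\mathcal B$ we have $\psi\le1-\kappa$.*

*Proof.* For real $t$ and $h=m\nu_\infty t^2$ we have $|\varphi(t)|^m\le1-h/2+h^2/4$. This is trivial for $h\ge2$. For $h<2$ we have $|t|\le2\pi/Q$, and it follows from (2). By (5), $\psi\le1-y/2+3y^2/4$, which proves the first claim.

Now let $x\notin\mathcal B$ with $\psi(x)>2/3$. Write $x=2\pi z/L+\zeta$ by Lemma 6 with $\gamma=1/3$. The variable $U=\langle\zeta,v\rangle$ satisfies $\mathbb EU^2\le C/(m\nu_\infty)\to0$.

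Suppose some $z_l\not\equiv0\pmod L$. With the other coordinates of $v$ fixed, two consecutive values of the $l$-th cannot both make $\langle z,v\rangle\equiv0$. Hence $\|\langle x,v\rangle\|_{\mathbb T}\ge\pi/L$ with probability at least $\frac13-o(1)$, and (3) gives $\psi(x)\le\frac23+o(1)$.

Otherwise $x=\zeta$ in $\mathbb T^k$, so $m\nu|\zeta|^2>\frac1{10}$. By (5) and the Paley–Zygmund inequality, $\frac12\mathbb EU^2\le U^2\le\pi^2$ with probability at least $\frac1{12}-o(1)$. On this event $|\varphi(U)|^m\le e^{-1/40}$ by (2). ∎

Write $I_s$ and $J_s$ for the integrals of $\psi^{s/m}$ over $\mathcal B$ and its complement, so that $p_s\le(I_s+J_s)^m$.

**Proposition 8.** *We have $I_s\le(2\pi s\nu)^{-k/2}e^{Cmk^2/s}$. For each fixed $\eta>0$ there is $\kappa_\eta>0$ such that, for $u=s/n\in[\eta,1]$,*
$$J_s\le2^{-(\operatorname{Ent}(u)+\kappa_\eta)k\ell}.$$

*Proof.* Put $\tau=m/s$, and let $W$ be chi-squared with $k$ degrees of freedom. Lemma 7 and rescaling $x$ by $\sqrt{s\nu}$ give
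$$I_s\le(2\pi s\nu)^{-k/2}\,\mathbb E\big[e^{\tau W^2};\ \tau W\le\tfrac1{10}\big].$$
When $10k<W\le1/(10\tau)$ we have $e^{\tau W^2}-1\le\tau W^2e^{W/10}\le C\tau e^{W/4-k}$. As $\mathbb Ee^{W/4}=2^{k/2}$, the expectation is at most $e^{100\tau k^2}+C\tau\le e^{C\tau k^2}$.

For $J_s$, put $\lambda_j=1.05\cdot3^{-j}$ and fix $j_0$ with $\lambda_{j_0}^\eta\le\frac14$. By Lemma 7,
$$J_s\le(1-\kappa)^{s/m}\mu(\lambda_1)+\sum_{j=2}^{j_0}\lambda_{j-1}^{s/m}\mu(\lambda_j)+\lambda_{j_0}^{s/m}.$$
Here $s/m\sim uk\ell$. Since $\lambda_1\ge1/Q+1/60$, Lemma 6 bounds the first term by $2^{-(1+\kappa\eta-o(1))k\ell}$. The last term is at most $2^{-(2-o(1))k\ell}$. Both suffice, as $\operatorname{Ent}\le1$.

For the middle terms we use $\lambda^u\le(1+\lambda)2^{-\operatorname{Ent}(u)}$, which is the weighted AM–GM inequality. It is then enough to show that
$$\mu(\lambda_j)\le2^{-(e_j-o(1))k\ell}\quad\text{for some constant } e_j>\log_2(1+\lambda_{j-1}).$$
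For $j\ge3$, Lemma 5 and (8) allow $e_j=1/(2j)$. This works because $\log_2(1+\lambda_2)<0.16<\frac16$, and $\log_2(1+\lambda_{j-1})\le5\cdot3^{-j}<1/(2j)$ for $j\ge4$.

For $j=2$ we take $e_2=\frac7{16}>0.434>\log_2 1.35$. There are three cases.

* If $k\ge8$, Lemma 5 has $r=k-1\ge7k/8$, and we use the first bound in (8).
* If $Q\ge9$, then $\lambda_2\ge1/Q+1/180$. So Lemma 5 applies with $j=1$ and $r=k$, and we use the same bound.
* If $k,Q\le7$, we use $r\ge k/2$ and the second bound in (8). ∎

**Remark 2.** The last step uses more about the weights than their variance, and this cannot be avoided. Take $k=2$ and $q$ fixed, and change the symmetric law of the $v_i$ so that some line has probability $p>\frac12$. The corresponding $R_i$ span only $m$ dimensions. Applied to these neurons, the counting argument of Proposition 3 produces flips from width $(1+o(1))\frac{m}{2p}\log_2m$ onwards, whereas $n_*\sim m\log_2m$.

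## 5. Proof of Theorem 1

We keep the conventions of Section 4 until the end of Proposition 12. The first step is to exclude small flips.

**Lemma 9.** *There is an absolute $\eta_1>0$ such that $\sum_{1\le s\le\eta_1n}\binom nsp_s\to0$.*

*Proof.* Given $v_1,\dots,v_s$ of rank $r$, Odlyzko's bound applied to each column of $A$ shows that $Y_{[s]}=0$ has probability at most $Q^{-mr}$. Since $r\ge1$, each fixed term of the sum tends to $0$ by (6). By dominated convergence it suffices to prove $\binom nsp_s\le2\cdot10^{-s}$. Write $u=s/n$ and recall that $\binom ns\le(e/u)^s$.

*Case 1: $u<2^{-\ell/4}$.* Choosing $r$ of the $v_i$ that span the rest gives
$$p_s\le\sum_{r=1}^{\min\{k,s\}}\binom srQ^{-(k-r)(s-r)-mr}.$$
The exponent $(k-r)(s-r)+mr$ is at least $m$. It is also at least $\frac14\min\{ks,d\}$, as one sees by comparing $r$ with $\frac12\min\{k,s\}$. Put $x=d/s\ge2^{\ell/5}$. The exponent is then at least
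$$s\max\{x/k,\ \tfrac14\min\{k,x\}\}\ge s\sqrt x/4.$$
Since $\log n=O(\ell)$, we get $\binom nsp_s\le(2n\,3^{-\sqrt x/4})^s\le10^{-s}$.

*Case 2: $u\ge2^{-\ell/4}$ and $s\le m$.* We have $\int\psi=\epsilon$ because $v\ne0$. Jensen's inequality in (7) gives $p_s\le\epsilon^s$, and $e\epsilon/u\le\frac1{10}$ by (8).

*Case 3: $2^{-\ell/4}\le u\le\eta_1$ and $s>m$.* Apply Lemma 5 with $\lambda=u/100$ and $j=\lceil\log_3(200/u)\rceil$. By (8), $200\epsilon/u\le2^{-\ell/5}$. Hence
$$\mu(\lambda)^m\le2^{-d\ell/(5j)}\le2^{-s/(6ju)}\le\lambda^s,$$
once $\eta_1$ is so small that $6ju\log_2(100/u)\le1$ for all $u\le\eta_1$. Therefore
$$p_s\le\big(\lambda^{s/m}+\mu(\lambda)\big)^m\le2^m\lambda^s\le(u/50)^s.\qquad∎$$

**Proposition 10.** *For every fixed $\eta>0$,*
$$\sum_{s\ge1,\ |s-n/2|>\eta n}\binom nsp_s\to0.$$
*There is an absolute $\eta_0\in(0,\frac1{10}]$ such that $p_s\le(2\pi s\nu)^{-d/2}e^{Cd^2/n}$ whenever $|s-n/2|\le\eta_0n$.*

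*Proof.* By Lemma 9 we need only consider $u=s/n\ge\eta_1$. In this range $(2\pi s\nu)^{-k/2}=2^{-(1+o(1))k\ell}$, and so $I_s\le2^{-(1-o(1))k\ell}$. If $|u-\frac12|>\eta$, then Proposition 8 and $m=o(n)$ give
$$\binom nsp_s\le2^{n\operatorname{Ent}(u)+m}\max\{I_s,J_s\}^m\le2^{-\kappa'n}$$
for some $\kappa'=\kappa'(\eta)>0$. This proves the first claim.

Choose $\eta_0$ so that $\operatorname{Ent}(u)\ge1-\frac12\kappa_{1/4}$ for $|u-\frac12|\le\eta_0$. For such $u$ we have $J_s\le2^{-\kappa k\ell}(2\pi s\nu)^{-k/2}$, and hence
$$p_s\le(2\pi s\nu)^{-d/2}\exp\big(Cd^2/s+m2^{-\kappa k\ell}\big).$$
Finally, $m2^{-\kappa k\ell}\le Cd/\ell\le Cd^2/n$. ∎

Summing these bounds directly would miss $n_*$ by a multiple of $d$, because the expected number of flips is dominated by parameters with atypically small $\chi$. The next lemma lets us discard them.

**Lemma 11.** *For $n/4\le t\le n$ and $T\ge0$,*
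$$\mathbb P(\|Y_{[t]}\|^2\ge T)\le2^{d/2}\exp\Big(-\frac{T}{4t\nu}+\frac{Cd^2}{n}\Big)+2e^{-d}.$$

*Proof.* Put $G=(t\nu_k)^{-1}\sum_{i\le t}v_iv_i^T$ and $D=G-I$. Given the $v_i$, the $m$ columns of $Y_{[t]}$ are independent. By (2), each column $y$ satisfies $\mathbb Ee^{\langle h,y\rangle}\le e^{t\nu h^TGh/2}$ for $h\in\mathbb R^k$. Averaging over $h\sim N(0,I/(2t\nu))$ and multiplying over the columns gives
$$\mathbb E\big[e^{\|Y_{[t]}\|^2/(4t\nu)}\,\big|\,v_1,\dots,v_t\big]\le\det(I-G/2)^{-m/2}=2^{d/2}\det(I-D)^{-m/2}$$
whenever $\|D\|_{\rm op}<1$.

Outside an event of probability at most $2e^{-d}$ we have $\|D\|_{\rm op}\le C\sqrt{d/n}\le\frac12$. Using $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, we then get
$$\det(I-D)^{-m/2}\le\exp\big(\tfrac m2\operatorname{tr}D+Cd^2/n\big).$$
Now $\operatorname{tr}D$ is the centred average of the $t$ independent variables $|v_i|^2/\nu_k\in[0,3k]$. Hoeffding's lemma gives $\mathbb Ee^{m\operatorname{tr}D/2}\le e^{Cd^2/n}$, and Markov's inequality finishes the proof. ∎

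**Proposition 12.** *If $n\sim n_*$ and $0\le\beta\le2d$, then*
$$\mathbb P(Z>1,\ \chi\ge\beta)\le C\,2^{\Delta(n)}\exp\Big(\frac{d-\beta}{2}+\frac{Cd^2}{n}\Big)+o(1).$$

*Proof.* By Proposition 10 we need only consider flips of size $s=\frac n2(1+z)$ with $|z|\le2\eta_0$. For these,
$$p_s\le(\pi n\nu)^{-d/2}e^{d|z|+Cd^2/n}.$$
If $S$ is a flip and $\chi\ge\beta$, then $\|Y_{[n]\setminus S}\|^2\ge n\nu\beta$. This last event is independent of $Y_S$. Since $\frac{\beta}{2(1-z)}\ge\frac\beta2-d|z|$ and $\beta\le 2d$, Lemma 11 bounds its probability by
$$3\cdot2^{d/2}e^{-\beta/2+d|z|+Cd^2/n}.$$
Also $\sum_s\binom nse^{2d|z|}\le2^{n+1}e^{2d^2/n}$, by $\cosh x\le e^{x^2/2}$. The union bound is therefore at most $6\cdot2^n(\pi n\nu/2)^{-d/2}e^{-\beta/2+Cd^2/n}$, as claimed. ∎

By (6), Proposition 12 holds in the original model as well, to which we now return.

*Proof of Theorem 1.* (1) A flip remains a flip when neurons are added. So we may replace $n$ by $\max\{n,\lfloor n_*-\sqrt{n_*w}\rfloor\}$ and assume $n\sim n_*$. By (1), $\Delta=\Delta(n)$ satisfies $\Delta/w\to-\infty$. Take $\beta=\max\{0,d+\Delta\}$. Lemma 2 gives $\mathbb P(\chi<\beta)\to0$, and Proposition 12 gives
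$$\mathbb P(Z>1,\ \chi\ge\beta)\le Ce^{-(\log2-1/2-o(1))|\Delta|}+o(1)\to0.$$
Now apply Lemma 1.

(2) Choose $h$ with $h/w\to\infty$ and $h=o(\min\{n_*,n-n_*\})$. Lemma 2 and Proposition 3, with $\beta=d+h$ and $N=2^{\Delta(n)-h}$, show that $\log_2Z>\Delta(n)-h$ with probability tending to $1$.

For the upper bound take $n'=\lfloor n_*-h\rfloor$. By part (1), $Z'=1$ with probability tending to $1$. Lemma 4 with $K=2^h$ then gives $\log_2Z\le n-n_*+2h+1$ with probability tending to $1$. Both bounds are $(1+o(1))(n-n_*)$.

(3) This follows from Lemma 1 and the first claim of Proposition 10. ∎

## 6. Proof of Theorem 2

*Proof of part (2).* Here $d^2/n=o(\sqrt d)$ and $\Delta(n)\log2=(x+o(1))\sqrt{d/2}$. For fixed $\delta>0$ put $\beta_\pm=d+(x\pm\delta)\sqrt{2d}$. Propositions 3 and 12 give
$$\mathbb P(Z=1,\ \chi\le\beta_-)\to0,\qquad \mathbb P(Z>1,\ \chi\ge\beta_+)\to0.$$
Apply the central limit theorem of Lemma 2 and let $\delta\to0$. ∎

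*Proof of part (1).* Here $\Delta(n)$ is bounded, so $n\sim n_*\asymp\log q$ and $(n\nu)^{-d/2}\asymp2^{-n}$. We adopt the conventions of Section 4. Implied constants may depend on $m,k,\Lambda$ and on the fixed numbers $r,\eta$ below.

*Step 1: Fourier bounds.* Let $\eta n\le s\le n$. By Lemmas 6 and 7, for $\gamma$ small enough in terms of $\eta$,
$$J_s\le(1-\kappa)^{s/m}C_\gamma\nu^{-k/2}+(1/Q+\gamma)^{s/m}=o\big((n\nu)^{-k/2}\big).$$
Together with (7), Lemma 7 and the bound for $I_s$, this gives
$$\int|\Phi|^s=O(2^{-n}),\qquad\int_{X\notin\mathcal B^m}|\Phi|^s=o(2^{-n}),\qquad|\Phi(X)|\le e^{-2\nu\|X\|^2/5}\ \text{ on }\mathcal B^m.\tag{9}$$

*Step 2: Several sets at once.* Given $S_1,\dots,S_r\subseteq[n]$, the *type* of an index is its membership vector $\omega\in\{0,1\}^r$. Let $n_\omega$ count the indices of type $\omega$. For integer matrices $y_j$,
$$\mathbb P(Y_{S_j}=y_j\text{ for all }j)=\int e^{-i\sum_j\langle X_j,y_j\rangle}\prod_\omega\Phi\Big(\sum_j\omega_jX_j\Big)^{n_\omega}\,dX_1\cdots dX_r.$$
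Suppose the types with $n_\omega\ge\eta n$ span $\mathbb R^r$. Keep $r$ linearly independent such types and bound the other factors by $1$. The resulting integer change of variables preserves Haar measure, so (9) gives
$$\mathbb P(Y_{S_j}=y_j\text{ for all }j)=O(2^{-rn}).\tag{10}$$

Call the tuple *balanced* if $|n_\omega-2^{-r}n|\le n^{2/3}$ for all $\omega$. All but $o(2^{rn})$ tuples are balanced. For a balanced tuple, apply (9) to the factors whose type is a standard basis vector. This restricts each $X_j$ to $\mathcal B^m$ with error $o(2^{-rn})$, and provides a Gaussian majorant after rescaling by $\sqrt{n\nu}$.

Since $R_1/\sqrt\nu$ is bounded, centred and isotropic, $\Phi(X/\sqrt{n\nu})^n\to e^{-\|X\|^2/2}$. Let $\Gamma=2^{-r}\sum_\omega\omega\omega^T$, so that $\Gamma_{ij}=(1+\delta_{ij})/4$ and $\det\Gamma=(r+1)/4^r$. Dominated convergence gives, uniformly over balanced tuples,
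$$\mathbb P(S_1,\dots,S_r\text{ are flips})\sim(2\pi n\nu)^{-rd/2}(\det\Gamma)^{-d/2}\sim2^{-rn}\Lambda^r(r+1)^{-d/2}.\tag{11}$$

*Step 3: Factorial moments.* Call two distinct sets *skew* if the size of their symmetric difference differs from $n/2$ by more than $n^{3/4}$. Let $V$ count the nonempty flips that are skew to no flip, including the empty one. We claim that
$$\mathbb E[V(V-1)\cdots(V-r+1)]\to\Lambda^r(r+1)^{-d/2}.\tag{12}$$

Any $r$ distinct sets counted by $V$ satisfy
$$\sum_\omega n_\omega\omega\omega^T=(|S_i\cap S_j|)_{ij}=n(\Gamma+o(1)).$$
As $\Gamma$ is positive definite, (10) applies with a small $\eta=\eta(r)$. So unbalanced tuples contribute $o(1)$. In view of (11), it remains to fix a balanced tuple and show that
$$\sum_{S'}\mathbb P(S_1,\dots,S_r,S'\text{ are flips})=o(2^{-rn}),$$
where $S'$ ranges over the sets skew to some $S_j$. There are $o(2^n)$ such sets. Put $S_0=\emptyset$ and $\eta=\min\{\eta_1,2^{-r-2}\}$. Since the tuple is balanced, $S'$ is none of $S_0,\dots,S_r$.

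Suppose first that $s=|S'\triangle S_i|\le\eta n$ for some $0\le i\le r$. Then a prescribed signed sum over $S'\triangle S_i$ must vanish, which has probability $p_s$. Given those neurons, (10) applies to the remaining ones. By Lemma 9, these $S'$ contribute
$$O(2^{-rn})\sum_{1\le s\le\eta n}\binom nsp_s=o(2^{-rn}).$$

Otherwise, consider the types of $(S_1,\dots,S_r,S')$ that occur at least $2^{-r-2}\eta n$ times. We claim that they span $\mathbb R^{r+1}$. Every $\omega\in\{0,1\}^r$ extends to such a type. So if they lay in a hyperplane, they would form the graph of a linear function taking only the values $0,1$ on $\{0,1\}^r$. Such a function is zero or a coordinate, which would put $S'$ within distance $\eta n$ of some $S_i$. Hence (10) applies to all $r+1$ sets, and these $S'$ contribute $o(2^n)\,O(2^{-(r+1)n})$. This proves (12).

*Step 4: Conclusion.* The limit in (12) equals $\mathbb E(\Lambda e^{-\chi_d^2/2})^r$ and is at most $\Lambda^r$. By the method of moments, $V$ converges to the stated mixed Poisson law. Lemma 9, together with (10) and (11) for $r=1$, gives
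$$\mathbb E(Z-1)\to\Lambda2^{-d/2}=\lim\mathbb EV.$$
Since $Z-1-V$ is a nonnegative integer, it vanishes with probability tending to $1$. Expanding $\mathbb E\exp(-\Lambda e^{-\chi_d^2/2})$ gives the series for $\mathbb P(Z=1)$. ∎
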